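# Optimal Forecasting of the Time at Which a Linear Multiplier Changes Sign for Processes Driven by a Bifractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the equation
$$dX_t=\lambda\theta(t)X_t\,dt+\epsilon\,dW^{H,K}_t,\qquad X_0=x_0,\quad 0\le t\le T,$$
where $W^{H,K}$ is a bifractional Brownian motion with $H\in(0,1)$, $K\in(0,2)$ and $HK<1$. Let $\lambda\to\infty$ with $\log(1+|x_0|/\epsilon)=o(\lambda)$. The unknown multiplier $\theta$ has Hölder smoothness $\beta>1$ and passes from negative to positive values at a simple zero $\tau$. We determine how well $\tau$ can be forecast from continuous observations which stop at least $\lambda^{-\gamma}$ before $\tau$. For $1/(2\beta)<\gamma\le1/2$, we construct a stopping rule and an asymptotically normal forecast with asymptotic variance
$$\frac{4\beta}{(2\beta\gamma-1)\,\theta'(\tau)}\cdot\frac1{\lambda\log\lambda},$$
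and we prove that it is locally asymptotically minimax. For $0<\gamma\le1/(2\beta)$, the optimal error is $\lambda^{-\beta\gamma+o(1)}$. These rates and the constant do not depend on $H$, $K$ or $\epsilon$.

**Keywords:** Linear multiplier, bifractional Brownian motion, loss of stability, early warning, asymptotic efficiency.

**Mathematics Subject Classification:** Primary 62M09, 60G22; Secondary 62G20.

## 1. Introduction

Nonparametric estimation of the multiplier $\theta$ in the equation $dX_t=\theta(t)X_t\,dt+\epsilon\,dW_t$ was studied by Kutoyants (1994) for Brownian noise and by Mishra and Prakasa Rao (2011) for fractional Brownian motion (fBm). For bifractional Brownian motion (bifBm), Keddi et al. (2020) estimated the trend and Prakasa Rao (2024) proposed kernel estimators of the multiplier. In these works $\epsilon\to0$, and $X$ is compared with the noise-free solution.

That approach does not cover a stable system which is observed over many relaxation times. The noise-free solution then falls below the noise, and only the fluctuations carry information about $\theta$. The main question about such a system is when it will cease to be stable. We study this question for
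$$dX_t=\lambda\theta(t)X_t\,dt+\epsilon\,dW_t^{H,K},\qquad X_0=x_0,\quad 0\le t\le T,\tag{1.1}$$
as $\lambda\to\infty$. By self-similarity, this is the model of Prakasa Rao (2024) on the long interval $[0,\lambda T]$, with the slowly varying multiplier $\theta(t/\lambda)$. Stability is lost at the zero $\tau$ of $\theta$, and the transition occupies a window of length of order $\lambda^{-1/2}$ (cf. Berglund and Gentz (2006)).

Extrapolation of the growing fluctuations is widely used to forecast such transitions; see Ditlevsen and Ditlevsen (2023), Ashwin et al. (2025), Masuda (2026) and Du Plessis et al. (2026). Kuehn et al. (2022) showed that the growth law of the variance changes with the memory of the noise. On the other hand, for a constant negative multiplier and fBm noise, the asymptotic variance of the maximum likelihood estimator is free of the Hurst index (Kleptsyna and Le Breton (2002), Brouste and Kleptsyna (2010)). For time-varying autoregressions with uncorrelated errors, Moulines et al. (2005) obtained minimax rates in the stable region, and Andrews and Li (2024) obtained confidence intervals for the coefficient which remain valid at the unit root. We know of no minimax result for forecasting $\tau$ with a nonparametric $\theta$, even for Brownian noise.

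We solve this problem when the zero is simple, $\theta$ has smoothness $\beta>1$, and $|x_0|/\epsilon$ is subexponential in $\lambda$. The best forecast issued before $\tau$ has error of order $(\lambda\log\lambda)^{-1/2}$, which is smaller than the transition window. This order can be attained at lead time $\lambda^{-\gamma}$ if and only if $\gamma>1/(2\beta)$, and we find the exact constant.

The logarithm has a simple explanation. For Brownian noise, the Fisher information in a direction $g$ is approximately $\lambda\int g^2/(2|\theta|)\,dt$. Each dyadic range of distances from $\tau$ therefore contributes equally, and the smoothness decides how many ranges can be used. The same divergence produces the rate $(n\log n)^{-1/2}$ of Woodroofe (1972) for a density which vanishes linearly at its endpoint. Our main tool, Lemma 3.3, shows that quadratic forms of the bifractional model behave like those of the Brownian model, uniformly as $\theta$ approaches zero.

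Sections 2 and 3 contain the tools. The results are stated in Section 4 and proved in Section 5. Section 6 treats nonlinear equations with sufficiently small noise.

## 2. Bifractional Brownian motion

The bifBm $W=W^{H,K}$ is the centered Gaussian process with covariance
$$R_{H,K}(t,y)=2^{-K}\big[(t^{2H}+y^{2H})^K-|t-y|^{2HK}\big],\qquad t,y\ge0 .$$
It was introduced by Houdré and Villa (2003) for $K\le1$ and by Bardina and Es-Sebaiy (2011) for $K>1$. Throughout, $H\in(0,1)$, $K\in(0,2)$ and $HK<1$. Put
$$\alpha=HK,\qquad s=\alpha-\tfrac12\in(-\tfrac12,\tfrac12),\qquad \sigma^2=2^{1-K}\Gamma(2\alpha+1)\sin\pi\alpha .$$

Let $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$, and let $|D|^r$ be the Fourier multiplier $|\omega|^r$. Write
$$\langle f,g\rangle_r=\frac1{2\pi}\int|\omega|^{2r}\hat f(\omega)\overline{\hat g(\omega)}\,d\omega,\qquad \|f\|_r^2=\langle f,f\rangle_r .$$
If $f$ is Lipschitz and supported in an interval of length $\rho$, then scaling gives
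$$\|f\|_r\le C\rho^{1/2-r}(\|f\|_\infty+\rho\|f'\|_\infty),\qquad -\tfrac12<r\le\tfrac12.\tag{2.1}$$

Let $B$ be a two-sided Brownian motion and $B(f)=\int f\,dB$. Define $U$ by $U_0=0$ and $U_t-U_y=B(|D|^{-s}1_{[y,t]})$ for $y<t$. Then $\sigma U$ is $2^{(1-K)/2}$ times a standard fBm of index $\alpha$. We use the following known properties.

**(P1)** We have $c|t-y|^{2\alpha}\le E(W_t-W_y)^2\le C|t-y|^{2\alpha}$; see the two papers cited above. Hence there is a finite random variable $\Xi$ such that, on $[0,T]$,
$$|W_t-W_y|\le\Xi\,|t-y|^\alpha\log^{1/2}(eT/|t-y|).$$

**(P2)** On a suitable probability space, $W=\sigma(U+V)$, where $V$ is a centered Gaussian process with paths in $C^\infty(0,\infty)$. For $K\ge1$, $V$ is independent of $U$. See Lei and Nualart (2009) and Bardina and Es-Sebaiy (2011).

**(P3)** The stationary process $e^{-\alpha x}\sigma U_{e^x}$ has a continuous spectral density $p^\circ(\omega)\asymp(1+|\omega|)^{-1-2\alpha}$. This follows from the explicit formula in Lifshits and Volkova (2015), Section 4.4.

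Let $\mathcal H$ denote the Cameron–Martin space of $W$ on $[0,\infty)$, and fix $t_*\in(0,T)$.

**Lemma 2.1.** *Let $f$ be continuous, with $\|f\|_s<\infty$, and supported in a subinterval of $[t_*,T]$ of length $\rho$. Then $F=\int_0^\cdot f$ belongs to $\mathcal H$ and, uniformly in $f$ as $\rho\to0$,*
$$\|F\|_{\mathcal H}\le(1+o(1))\,\sigma^{-1}\|f\|_s .$$

**Proof.** The covariances of $e^{-\alpha x}W_{e^x}$ and $e^{-\alpha x}\sigma U_{e^x}$ differ by $2^{-K}[(2\cosh Hx)^K-2\cosh\alpha x]$. This is a Schwartz function, since $K<2$. Hence the first process has a continuous spectral density $p$, and $p/p^\circ\to1$ at infinity.

We claim that $p>0$ everywhere. For $K\ge1$, (P2) gives $p\ge p^\circ$. For $K<1$, we adapt the existence argument of Houdré and Villa. With $\Sigma=t^{2H}+y^{2H}$,
$$2^KR_{H,K}=\Sigma^K-(\Sigma-2R_{H,1})^K=\sum_{n\ge1}c_nR_{H,1}^n\Sigma^{K-n},\qquad c_n>0 .$$
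Every term is positive definite, because $\Sigma^{K-n}$ is a mixture of the kernels $e^{-v\Sigma}$. After the passage to logarithmic time, the first term is the product of the covariance of a transformed fBm and a nonzero continuous covariance. By (P3) for the index $H$, its spectral density is continuous and strictly positive. This proves the claim.

The Fourier transform of $e^{-\alpha x}F(e^x)$ is
$$\tilde F(\omega)=(\alpha+i\omega)^{-1}\int t^{-\alpha-i\omega}f(t)\,dt,$$
and $\|F\|^2_{\mathcal H}=(2\pi)^{-2}\int|\tilde F|^2/p$. The same expression with $p^\circ$ is the squared Cameron–Martin norm for $\sigma U$. It is at most $\sigma^{-2}\|f\|_s^2$, because $F(t)=E[U_tB(|D|^sf)]$.

Given $\eta>0$, choose $R$ such that $p^\circ\le(1+\eta)p$ outside $[-R,R]$. For $|\omega|\le R$, multiply $t^{-\alpha-i\omega}$ by a cutoff of width $O(\rho)$ which equals one on the support of $f$. Duality and (2.1) with $r=-s$ give $|\tilde F(\omega)|\le C_R\rho^\alpha\|f\|_s$. Thus
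$$\|F\|_{\mathcal H}^2\le\big((1+\eta)\sigma^{-2}+C_R'\rho^{2\alpha}\big)\|f\|_s^2 .\qquad\square$$

## 3. Preliminaries

Fix $\beta>1$, and let $k\ge1$ be the largest integer smaller than $\beta$. Let $\|\theta\|_{C^\beta}$ be the sum of $\max_{j\le k}\|\theta^{(j)}\|_\infty$ and the Hölder seminorm of order $\beta-k$ of $\theta^{(k)}$ on $[0,T]$. For $L\ge1$, let $\Theta_\beta(L)$ be the class of functions with $\|\theta\|_{C^\beta}\le L$ for which there is a point $\tau=\tau(\theta)\in[t_*+1/L,\,T-1/L]$ such that
$$\theta(t)/(t-\tau)\ge1/L,\qquad t\ne\tau .$$
Write $\kappa=\theta'(\tau)\in[1/L,L]$. The numbers $\epsilon>0$ and $x_0$ may depend on $\lambda$. Our conditions are the following.

$(A_1)$ $\theta\in\Theta_\beta(L)$ for some $L$.

$(A_2)$ $\log(1+|x_0|/\epsilon)=o(\lambda)$ as $\lambda\to\infty$.

Condition $(A_2)$ allows $x_0=0$ with any noise level. It also allows a fixed $x_0$ with fixed or polynomially small noise.

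Put
$$\ell=\log\lambda,\qquad\epsilon_*=\sigma\epsilon,\qquad\tau^+=\tau+2\lambda^{-1/2},\qquad d(t)=\max(\tau-t,\lambda^{-1/2}).$$
All estimates below hold for large $\lambda$, uniformly over $\Theta_\beta(L)$.

Extend $\theta$ by $\theta(t)=\theta(0)+t/L$ for $t<0$, and set $\Phi(t,y)=\exp(\lambda\int_y^t\theta)$. We have $\theta(y)\le-(\tau-y)/L$ for $y\le\tau$, and $\lambda\int_\tau^{\tau^+}\theta\le2L$. Therefore
$$\Phi(t,y)\le C\exp\{-c\lambda d(y)(t-y)\},\qquad y\le t\le\tau^+ .\tag{3.1}$$
The same bound holds with $d(t)$ in place of $d(y)$, since $d$ is nonincreasing.

For $0\le t\le\tau$, let $m_t$ be the probability measure on $[0,t]$ with $m_t([0,y])=\Phi(t,y)$. Integration by parts in the solution of (1.1) gives
$$X_t=x_0\Phi(t,0)+\epsilon\int(W_t-W_y)\,m_t(dy),\qquad\int(t-y)\,m_t(dy)\le\frac C{\lambda d(t)} .\tag{3.2}$$

We shall compare $X$ with the process
$$Z_t=\int_{-\infty}^t\Phi(t,y)\,dB_y,\qquad dZ_t=\lambda\theta(t)Z_t\,dt+dB_t,$$
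where $B$ is the Brownian motion of Section 2.

**Lemma 3.1.** *We have $EZ_t^2\le C/(\lambda d(t))$ for $t\le\tau^+$, and*
$$EZ_t^2=\frac1{2\lambda|\theta(t)|}+O\Big(\frac1{\lambda^2d(t)^3}\Big),\qquad t\le\tau-\lambda^{-1/2}.$$
*For every bounded $f$ supported in $[0,\tau^+]$,*
$$\operatorname{Var}\int fZ^2\,dt\le C\int f^2(\lambda d)^{-3}\,dt .$$

**Proof.** Since $EZ_t^2=\int_0^\infty\Phi(t,t-v)^2dv$, the first bound follows from (3.1). The second assertion follows from
$$|\Phi(t,t-v)^2-e^{2\lambda\theta(t)v}|\le L\lambda v^2e^{-2\lambda d(t)v/L}.$$
Finally, the variance equals $4\iint_{y<t}f(t)f(y)\Phi(t,y)^2(EZ_y^2)^2\,dy\,dt$. Apply $2|f(t)f(y)|\le f(t)^2+f(y)^2$ and (3.1). $\square$

For a Lipschitz function $\varphi$ supported in $[0,\tau^+]$, define
$$\varphi_v(t)=\varphi(t)\Phi(t,t-v),\qquad N(\varphi)=\int_0^\infty\big(\|\varphi_v\|_\infty+\|\varphi_v\|_{1/2}\big)\,dv .$$

**Lemma 3.2.** *Suppose that $\varphi$ is supported in $[0,u]$, where $u\le\tau^+$. Let $q(t)=u-t+q_0$ with $q_0>0$, and assume that $q\le Cd$ on $[0,u]$. Put $I_j=\{t\in[0,u]:2^{j-1}q_0\le q(t)\le2^{j+1}q_0\}$. Then*
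$$N(\varphi)\le C\sum_{j\ge0}\ \sup_{I_j}\frac{|\varphi|+q|\varphi'|}{\lambda d}.$$

**Proof.** By a dyadic partition of unity in the variable $q$, it suffices to treat $\varphi$ supported in one interval $I=I_j$. We have $|I|\le Cd_I$, where $d_I=\min_Id$, and $d\asymp d_I$ on $I$. Also $|\partial_t[\Phi(t,t-v)]|\le L\lambda v\,\Phi(t,t-v)$. Hence (2.1) and (3.1) give
$$\|\varphi_v\|_\infty+\|\varphi_v\|_{1/2}\le C(\|\varphi\|_\infty+|I|\,\|\varphi'\|_\infty)(1+\lambda d_Iv)e^{-c\lambda d_Iv}.$$
Now integrate over $v$. $\square$

**Lemma 3.3.** *Assume $(A_1)$ and $(A_2)$. Let $\lambda^{-1/2}\le\rho\le1/(4L)$, and let $\varphi,\psi$ be Lipschitz functions supported in $[\tau-\rho,\tau^+]$. Then, for every $p\ge1$,*
$$\Big\|\epsilon_*^{-2}\langle\varphi X,\psi X\rangle_s-\int\varphi\psi Z^2dt\Big\|_{L^p(P)}\le C_p\,\ell N(\varphi)N(\psi)+C_p\,\rho^{1-\alpha}\Big(\int\frac{\varphi^2\psi^2}{(\lambda d)^3}\,dt\Big)^{1/2}.\tag{3.3}$$
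*Moreover,*
$$\epsilon_*^{-1}\big(E\|\varphi X\|_s^2\big)^{1/2}\le\Big(\int\varphi^2EZ^2\,dt\Big)^{1/2}+CN(\varphi),\tag{3.4}$$
$$\epsilon_*^{-2}E\big\langle|D|^s(\varphi X),f\big\rangle_0^2\le CN(\varphi)^2\|f\|_0^2,\qquad f\in L^2(\mathbb R).\tag{3.5}$$

**Proof.** *Step 1: operator estimates.* Define an operator on $L^2(\mathbb R)$ by
$$A_\varphi f(t)=\int_0^\infty\varphi_v(t)f(t-v)\,dv .$$
Then $\|A_\varphi\|_{op}\le N(\varphi)$ and $\|A_\varphi\|_{HS}^2=\int\varphi^2EZ^2\le C\|\varphi\|_\infty^2$. Since $\Phi(t,t-v)\ge e^{-C\lambda v}$ for $v\le1$, we have $N(\varphi)\ge c\|\varphi\|_\infty/\lambda$. Thus
$$\|A_\varphi\|_{HS}\le C\lambda N(\varphi).\tag{3.6}$$

On the Fourier side, $A_\varphi$ has the kernel
$$\hat A_\varphi(\omega,\omega')=\frac1{2\pi}\int_0^\infty\hat\varphi_v(\omega-\omega')e^{-i\omega'v}\,dv .$$
Its modulus is at most $n_\varphi(\omega-\omega')$, where $n_\varphi=\int_0^\infty|\hat\varphi_v|\,dv$. Minkowski's inequality gives
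$$\int|x|\,n_\varphi(x)^2\,dx\le CN(\varphi)^2 .\tag{3.7}$$

Let $\tilde A_\varphi=|D|^sA_\varphi|D|^{-s}$ be the operator with kernel $|\omega/\omega'|^s\hat A_\varphi(\omega,\omega')$. Substitute $x=\omega-\omega'$ and $\omega'=xy$. This yields
$$\|\tilde A_\varphi-A_\varphi\|_{HS}^2\le\int|x|n_\varphi(x)^2dx\int\big(|1+1/y|^s-1\big)^2dy\le CN(\varphi)^2,\tag{3.8}$$
where the last integral is finite because $|s|<1/2$. Consequently,
$$\|\tilde A_\varphi\|_{op}\le CN(\varphi),\qquad\|\tilde A_\varphi^*\tilde A_\psi-A_\varphi^*A_\psi\|_{HS}\le CN(\varphi)N(\psi).\tag{3.9}$$

We also need the trace of this difference. Its modulus is at most
$$\iint|\hat A_\varphi|\,|\hat A_\psi|\,\big||\omega/\omega'|^{2s}-1\big|\,d\omega\,d\omega' .$$
On the set $|y|>\lambda^2$, the last factor is $O(\lambda^{-2})$. By the Cauchy–Schwarz inequality and (3.6), this set contributes at most $CN(\varphi)N(\psi)$. On the complement we use (3.7) and
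$$\int_{|y|\le\lambda^2}\big||1+1/y|^{2s}-1\big|\,dy\le C\ell .$$
It follows that
$$\big|\operatorname{tr}(\tilde A_\varphi^*\tilde A_\psi-A_\varphi^*A_\psi)\big|\le C\ell N(\varphi)N(\psi).\tag{3.10}$$

*Step 2: representation of $X$.* For a Hilbert–Schmidt operator $A$, let $A\dot B$ be the random element of $L^2(\mathbb R)$ defined by $\langle A\dot B,f\rangle_0=B(A^*f)$. Then $A_\varphi\dot B=\varphi Z$. The process
$$Y_t=B\big(|D|^{-s}[\Phi(t,\cdot)1_{(-\infty,t]}]\big)=\int_{-\infty}^t(U_t-U_y)\,\partial_y\Phi(t,y)\,dy$$
solves $dY=\lambda\theta Y\,dt+dU$. Testing against functions with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$ shows that $|D|^s(\varphi Y)=\tilde A_\varphi\dot B$.

By (P2), the difference $R=X/\epsilon_*-Y$ satisfies $R'=\lambda\theta R+V'$ on $[t_*,T]$. By (3.2) and the formula for $Y$, we have $\|R_{t_*}\|_{L^p(P)}\le C_p(1+|x_0|/\epsilon)$. For $t\in[\tau-2\rho,\tau-\rho]$, (3.1) gives $\Phi(t,t_*)\le Ce^{-c\lambda}$. Also, the suprema of $|V'|$ and $|V''|$ over $[t_*,T]$ have moments of all orders, by Fernique's theorem. Variation of constants and $(A_2)$ therefore show that
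$$\sup_{[\tau-2\rho,\,\tau-\rho]}\big(\lambda\rho|R|+|R'|\big)$$
is bounded in every $L^p(P)$.

Choose smooth cutoffs $f_1,f_2$ varying on the scale $\rho$. Here $f_1$ rises from 0 to 1 on $[\tau-2\rho,\tau-\rho]$, and $f_2$ falls from 1 to 0 on $[\tau+2\rho,\tau+3\rho]$. Put $\zeta=f_1f_2V'+f_1'R$. Then $(f_1R)'=\lambda\theta f_1R+\zeta$ up to time $\tau^+$, and so $\varphi R=A_\varphi\zeta$.

Since $\lambda\rho^2\ge1$, the variable $\|\zeta\|_\infty+\rho\|\zeta'\|_\infty$ is bounded in every $L^p(P)$. With $z=|D|^s\zeta$, we obtain from (2.1) that
$$\epsilon_*^{-1}|D|^s(\varphi X)=\tilde A_\varphi\dot B+\tilde A_\varphi z,\qquad\big(E\|z\|_0^p\big)^{1/p}\le C_p\rho^{1-\alpha}.\tag{3.11}$$
Together with (3.8) and (3.9), this proves (3.4) and (3.5).

*Step 3: quadratic forms.* The variable
$$\langle\tilde A_\varphi\dot B,\tilde A_\psi\dot B\rangle_0-\int\varphi\psi Z^2\,dt$$
is a constant plus an element of the second Wiener chaos. Its mean is bounded by (3.10) and its variance by (3.9). By hypercontractivity, its $L^p(P)$ norm is at most $C_p\ell N(\varphi)N(\psi)$.

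The terms which contain $z$ are bounded pathwise by
$$\|z\|_0\,\big\|(\tilde A_\varphi^*\tilde A_\psi+\tilde A_\psi^*\tilde A_\varphi)\dot B\big\|_0+C\|z\|_0^2N(\varphi)N(\psi).$$
The operator $A_\varphi^*A_\psi$ is symmetric, and $2\|A_\varphi^*A_\psi\|_{HS}^2=\operatorname{Var}\int\varphi\psi Z^2dt$. Now (3.3) follows from Hölder's inequality, (3.9), (3.11) and Lemma 3.1. No independence between $z$ and $B$ has been used. $\square$

## 4. Main Results

A *forecast* is a family of pairs $(S,\tilde\tau)$ indexed by $\lambda$. Here $S$ is a stopping time of the natural filtration of $X$, and $\tilde\tau$ is a function of the path stopped at $S$. We say that the forecast has *lead* $\Delta_\lambda\ge0$ if, for every $L$,
$$\lim_{\lambda\to\infty}\ \inf_{\theta\in\Theta_\beta(L)}P_\theta\big(S\le\tau(\theta)-\Delta_\lambda\big)=1 .$$

We now define our forecast. Fix $0<\gamma_0<\gamma\le1/2$, and put
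$$b=\lambda^{-\gamma_0},\qquad r=\lambda^{-\gamma}\ell^3 .$$
Observation stops when the fluctuations first become large:
$$S=T\wedge\inf\{t\ge t_*:\ |X_t|\ge\epsilon_*(\lambda r\ell)^{-\alpha}\}.\tag{4.1}$$
Let $u=r\lfloor S/r\rfloor$.

Fix a smooth function $h$ which vanishes on $(-\infty,0]$, is strictly increasing on $[0,1]$, and equals 1 on $[1,\infty)$. With $v=(u-t)/b$, define the weights
$$\chi_0(t)=h\big(\lambda^{1/2}(u-t)\big)\,h(2-v),\qquad\chi_i(t)=h(v-i)\,h(i+1-v),\quad1\le i\le k .$$
For a polynomial $P$, set
$$F_i(P)=\epsilon_*^{-2}\big\langle\chi_iX,\ (\chi_i'+\lambda P\chi_i)X\big\rangle_s+\frac12\int\chi_i^2\,dt .\tag{4.2}$$
Let $\hat P$ be the polynomial of degree at most $k$ which solves the linear equations
$$F_0(\hat P)=\dots=F_k(\hat P)=0 .$$
The forecast $\hat\tau$ is the zero of $\hat P$ in $[u-b,u+b]$. If the solution or the zero fails to exist or to be unique, put $\hat P(t)=t-u$ and $\hat\tau=u$.

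For $1/(2\beta)<\gamma\le1/2$, define
$$\mathcal V_\gamma(\theta)=\frac{4\beta}{(2\beta\gamma-1)\,\theta'(\tau)} .$$

**Theorem 4.1:** *Suppose that $(A_1)$ and $(A_2)$ hold. Let $1/(2\beta)<\gamma\le1/2$ and $\gamma_0=1/(2\beta)$. Then $(S,\hat\tau)$ has lead $\lambda^{-\gamma}$ and, uniformly over every class $\Theta_\beta(L)$,*
$$\sqrt{\frac{\lambda\log\lambda}{\mathcal V_\gamma(\theta)}}\ (\hat\tau-\tau)\ \xrightarrow{\ d\ }\ \mathcal N(0,1),\qquad\hat P'(u)-\theta'(\tau)\ \xrightarrow{\ P\ }\ 0 .$$

Replacing $\theta'(\tau)$ by $\hat P'(u)$ gives a confidence interval for $\tau$ with uniformly correct asymptotic coverage. With probability tending to one, it is available before $\tau$.

For $\theta_0\in\Theta_\beta(L)$ and $0<\eta\le1$, let
$$\mathcal U_\eta=\{\theta\in\Theta_\beta(2L):\|\theta-\theta_0\|_{C^\beta}\le\eta\}.$$

**Theorem 4.2:** *Suppose that $(A_2)$ holds and $1/(2\beta)<\gamma\le1/2$. Let $w\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then every forecast $(\tilde S,\tilde\tau)$ with lead $\lambda^{-\gamma}$ satisfies, for all $\theta_0$ and $\eta$ as above,*
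$$\liminf_{\lambda\to\infty}\ \sup_{\theta\in\mathcal U_\eta}E_\theta\,w\big(\sqrt{\lambda\log\lambda}\,(\tilde\tau-\tau(\theta))\big)\ \ge\ E\,w\big(\mathcal V_\gamma(\theta_0)^{1/2}\mathcal N\big),$$
*where $\mathcal N$ is standard normal. For $\gamma=1/2$, the bound holds for every forecast with lead $0$.*

By Theorem 4.1, our forecast attains this bound as $\eta\to0$. In particular, the best asymptotic variance among all forecasts issued before the loss of stability is
$$\frac{4\beta}{(\beta-1)\,\theta'(\tau)\,\lambda\log\lambda}.$$
The next theorem shows that the restriction $\gamma>1/(2\beta)$ is sharp.

**Theorem 4.3:** *Suppose that $(A_1)$ and $(A_2)$ hold and $0<\gamma\le1/(2\beta)$.*

*(a) For every $\gamma_0\in(0,\gamma)$, the forecast $(S,\hat\tau)$ has lead $\lambda^{-\gamma}$, and $\hat\tau-\tau=o_P(\lambda^{-\beta\gamma_0})$ uniformly over $\Theta_\beta(L)$.*

*(b) For all $\theta_0$ and $\eta$, there is a constant $c>0$ such that every forecast with lead $\lambda^{-\gamma}$ satisfies*
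$$\liminf_{\lambda\to\infty}\ \sup_{\theta\in\mathcal U_\eta}P_\theta\big(|\tilde\tau-\tau(\theta)|\ge c\lambda^{-\beta\gamma}\big)\ge\frac12 .$$

**Remark.** The lower bounds allow $H$, $K$, $\epsilon$ and $x_0$ to be known. Our forecast uses these quantities only through $\alpha$ and $\epsilon_*$, which can be read from the path before time $t_*$. Indeed, let $Q_n$ be the sum of the squared increments of $X$ over $2^n$ equal parts of $[t_*/2,t_*]$. The process $X-\epsilon_*U$ is continuously differentiable there. Hence Gladyshev's (1961) theorem gives, almost surely,
$$2^{n(2\alpha-1)}Q_n\to2^{1-K}\epsilon^2(t_*/2)^{2\alpha},$$
and this determines $\alpha$ and $\epsilon_*$. The forecast does use $\beta$, but it does not use $L$.

## 5. Proofs of Theorems

**Proof of Theorem 4.1:** Steps 1–3 are carried out for arbitrary $0<\gamma_0<\gamma\le1/2$.

*Step 1: the stopping time.* Put $m=1+1/\alpha$. We show that
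$$P_\theta(r\le\tau-S\le r\ell^m)\to1 .\tag{5.1}$$
By (P1), $|W_t-W_y|\le C\Xi\ell^{1/2}(|t-y|^\alpha+\lambda^{-\alpha})$. Thus (3.2) and Jensen's inequality give
$$|X_t|\le C|x_0|e^{-c\lambda}+C\epsilon\,\Xi\,\ell^{1/2}(\lambda d(t))^{-\alpha},\qquad t_*\le t\le\tau .$$
On $[t_*,\tau-r\ell^m]$, the ratio of this bound to the threshold in (4.1) is $O_P(\ell^{-1/2})$.

Next take $t=\tau-r$ and $v=1/(\lambda r)\le r$. Equation (1.1) gives
$$\epsilon|W_t-W_{t-v}|\le(2+2L)\sup_{[t-v,t]}|X| .$$
By (P1), the Gaussian variable $W_t-W_{t-v}$ has standard deviation at least $c(\lambda r)^{-\alpha}$. The ratio of the last supremum to the threshold therefore tends to infinity in probability. This proves (5.1) and the assertion about the lead.

Call a point $u\in r\mathbb Z$ *admissible* if $\Delta=\tau-u$ lies in $[r,r\ell^m+r]$. There are at most $\ell^m+1$ admissible points, and the point selected by the data is admissible with probability tending to one.

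Write $O_*(x)$ for a variable whose $L^p(P)$ norm is at most $C_px$ for every $p$, uniformly over deterministic admissible $u$. Taking $p>8m$ shows that
$$\max_{u\ \mathrm{admissible}}|O_*(x)|=o_P(\ell^{1/8}x).\tag{5.2}$$

*Step 2: the estimating equations.* Fix an admissible $u$. Let $P$ be the Taylor polynomial of $\theta$ of degree $k$ at $\tau$, and let $\pi_j(t)=((u-t)/b)^j$. On the supports of the weights,
$$|P|\le Cd,\qquad|P'|\le C,\qquad|P-\theta|\le Cd^\beta .$$
Put $\psi_i=\chi_i'+\lambda P\chi_i$ and $q(t)=u-t+\lambda^{-1/2}$. Then $q\le d$ on $[0,u]$, and
$$|\chi_i\pi_j|+q|(\chi_i\pi_j)'|\le C,\qquad|\psi_i|+q|\psi_i'|\le C\lambda d .$$
The sum in Lemma 3.2 has $O(\ell)$ terms. Hence
$$N(\chi_i\pi_j)\le\frac{C\ell}{\lambda\Delta},\qquad N(\psi_i)\le C\ell .\tag{5.3}$$

Apply (3.3) to $\chi_i$ and $\psi_i$ with $\rho=(k+2)b$. Since $\Delta\ge\lambda^{-1/2}\ell^3$, its right side is at most
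$$C_p\frac{\ell^3}{\lambda\Delta}+C_pb^{1-\alpha}(\ell/\lambda)^{1/2}\le C_p'\lambda^{-1/2}.$$
Itô's formula for the compactly supported process $\chi_i^2Z^2$ gives
$$\int\chi_i(\chi_i'+\lambda\theta\chi_i)Z^2dt+\frac12\int\chi_i^2dt=-\xi_i,\qquad\text{where }\xi_i=\int\chi_i^2Z\,dB .$$
By Lemma 3.1, $\lambda\int\chi_i^2|P-\theta|Z^2dt=O_*(b^\beta)$. Therefore
$$F_i(P)=-\xi_i+O_*(\lambda^{-1/2}+b^\beta).\tag{5.4}$$

Let $\xi=\int_{\tau-b}^{\tau-r}Z\,dB$, which does not depend on $u$. The function $\chi_0^2$ differs from $1_{[\tau-b,\tau-r]}$ only where $d\in[r,2\Delta]\cup[b,3b]$. The Itô isometry, Lemma 3.1 and hypercontractivity give
$$\xi_0=\xi+O_*\big((\log\ell)^{1/2}\lambda^{-1/2}\big),\qquad\xi_i=O_*(\lambda^{-1/2}),\quad i\ge1 .\tag{5.5}$$

The matrix of the linear system is $M_{ij}=\lambda\epsilon_*^{-2}\langle\chi_iX,\chi_i\pi_jX\rangle_s$, for $0\le i,j\le k$. By (3.3), (5.3) and Lemma 3.1,
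$$M_{ij}=\int\frac{\chi_i^2\pi_j}{2|\theta|}\,dt+O_*\Big(\frac{\ell^3}{\lambda\Delta^2}+\frac1{\lambda^{1/2}\Delta}\Big)=\int\frac{\chi_i^2\pi_j}{2|\theta|}\,dt+O_*(\ell^{-3}).$$
Here $|\theta|=\kappa d\,(1+O(d^{\min(1,\beta-1)}))$, and $\Delta/b$ tends to zero as a power of $\lambda$. Using (5.2), we obtain, simultaneously for all admissible $u$,
$$M_{00}=\frac{(\gamma-\gamma_0)\ell}{2\kappa}+O_P(\log\ell),\qquad M_{0j},M_{i0}=O_P(1),\qquad M_{ij}=\frac{G_{ij}}{2\kappa}+o_P(1)\tag{5.6}$$
for $i,j\ge1$, where
$$G_{ij}=\int_i^{i+1}h(v-i)^2h(i+1-v)^2\,v^{j-1}\,dv .$$
The matrix $G$ is invertible. A vector in its kernel defines a polynomial of degree at most $k-1$ with a zero in each of the $k$ intervals $(i,i+1)$, and such a polynomial vanishes identically.

*Step 3: solution of the system.* Now let $u$ be the point selected by the data, and put $\mu=\ell^{1/4}(\lambda^{-1/2}+b^\beta)$. By (5.2), (5.4) and (5.5),
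$$F_0(P)=-\xi+O_P(\mu),\qquad F_i(P)=O_P(\mu),\quad i\ge1 .$$
By (5.6), $M$ is invertible with probability tending to one. Write $\hat P-P=\sum_jy_j\pi_j$, so that $\sum_jM_{ij}y_j=-F_i(P)$.

The last $k$ equations give $y_j=O_P(\mu+|y_0|)$ for $j\ge1$. Insert this in the first equation, and note that $\xi=O_P((\ell/\lambda)^{1/2})$. We get
$$y_0=(1+o_P(1))\frac{2\kappa\,\xi}{(\gamma-\gamma_0)\ell}+O_P(\mu/\ell),\qquad y_j=O_P(\mu).$$

We have $\mu/b\to0$, because $\gamma_0<1/2$ and $\beta>1$. Thus $\hat P'=\kappa+o_P(1)$ uniformly on $[u-b,u+b]$. Also $\hat P(\tau)=y_0+O_P(\mu\Delta/b)=o_P(b)$. With probability tending to one, $\hat P$ therefore has exactly one zero in this interval, and
$$\hat\tau-\tau=-(1+o_P(1))\frac{2\xi}{(\gamma-\gamma_0)\ell}+O_P\big(\ell^{-3/4}(\lambda^{-1/2}+b^\beta)\big).\tag{5.7}$$

*Step 4: the limit law.* By Lemma 3.1, the quadratic variation $\int_{\tau-b}^{\tau-r}Z^2dt$ has mean
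$$(1+o(1))\frac{(\gamma-\gamma_0)\ell}{2\kappa\lambda}$$
and variance $O(\lambda^{-3}r^{-2})=o(\lambda^{-2})$. The martingale central limit theorem shows that $\xi/(E\xi^2)^{1/2}$ is asymptotically standard normal along every sequence of multipliers in $\Theta_\beta(L)$.

For $\gamma_0=1/(2\beta)$, we have $b^\beta=\lambda^{-1/2}$, so the remainder in (5.7) is $o_P((\lambda\ell)^{-1/2})$. The asymptotic variance of $\sqrt{\lambda\ell}\,(\hat\tau-\tau)$ is
$$\frac{2}{\kappa(\gamma-\gamma_0)}=\mathcal V_\gamma(\theta).\qquad\square$$

**Proof of Theorem 4.2:** In this proof, $\tau,\kappa,d,Z$ and $N$ refer to $\theta_0$. Put
$$\gamma_0=\frac1{2\beta},\qquad b=\lambda^{-\gamma_0},\qquad\Delta=\lambda^{-\gamma},\qquad\delta=(\lambda\ell)^{-1/2},\qquad I=\frac{\gamma-\gamma_0}{2\kappa}.$$

*Step 1: local alternatives.* Let $g_0(t)=h(2-|t-\tau|/b)$ and $\theta_a=\theta_0+a\delta g_0$ for $a\in\mathbb R$. We have $\|\delta g_0\|_{C^\beta}\le C\delta b^{-\beta}=C\ell^{-1/2}$. For fixed $a$ and large $\lambda$, it follows that $\theta_a\in\mathcal U_\eta$ and
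$$\tau(\theta_a)=\tau-a\delta/\kappa+o(\delta).\tag{5.8}$$

Set $t_\lambda=\tau-\Delta/2$ if $\gamma<1/2$, and $t_\lambda=\tau+\lambda^{-1/2}$ if $\gamma=1/2$. The assumption on the lead implies that
$$P_{\theta_a}(\tilde S\le t_\lambda)\to1 .\tag{5.9}$$
Define $g(t)=g_0(t)\,h(1+4(t_\lambda-t)/\Delta)$. Replacing $g_0$ by $g$ does not change the law of $X$ on $[0,t_\lambda]$.

Apply Lemma 3.2 with $u=t_\lambda+\Delta/4$ and $q_0=\Delta$. Here $q\asymp d$ and $|g|+q|g'|\le C$, so the sum is geometric. Together with Lemma 3.1, this gives
$$N(g)\le\frac C{\lambda\Delta}\le C\lambda^{-1/2},\qquad\delta^2\lambda^2\int g^2EZ^2\,dt\to I .\tag{5.10}$$

*Step 2: a Gaussian change of variables.* Suppose that the multiplier is $\theta_0+a\delta g$, and put
$$\tilde W_t=\epsilon^{-1}\Big(X_t-x_0-\lambda\int_0^t\theta_0X\,dy\Big),\qquad t\le T .$$
Continue $\tilde W$ beyond $T$ with the increments of $W$, and denote its law by $Q_a$. Then $X=\mathcal X(\tilde W)$, where $\mathcal X$ is the affine solution map of (1.1) for $\theta_0$. Moreover,
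$$W=\tilde W-a\Psi(\tilde W),\qquad\Psi(f)=\frac{\delta\lambda}\epsilon\int_0^\cdot g\,\mathcal X(f)\,dy=\mathcal Kf+f_0,$$
where $\mathcal K$ is linear and $f_0$ is deterministic. The operator $\mathcal K$ is of Volterra type. Hence $\mathrm{Id}-z\mathcal K$ is a bijection of the complexified path space for every $z\in\mathbb C$.

Under $Q_0$ we have $\tilde W=W$. Lemma 2.1, (3.4) and (5.10) show that $\Psi(W)\in\mathcal H$ almost surely, and that
$$\limsup E\|\Psi(W)\|_{\mathcal H}^2\le I .$$
For a unit vector $e\in\mathcal H$, Lemma 2.1 also shows that $f\mapsto\langle\int_0^\cdot f,e\rangle_{\mathcal H}$ is bounded by $C\|f\|_s$ on functions supported in the support of $g$. Thus (3.5) gives
$$E\langle\Psi(W),e\rangle_{\mathcal H}^2\le C\delta^2\lambda^2N(g)^2\le C/\ell .$$

Expand $W=\sum_n\mathcal N_ne_n$, where $(e_n)$ is an orthonormal basis of $\mathcal H$ and the $\mathcal N_n$ are independent standard normal variables. Then $f_0=E\Psi(W)$ and $\mathcal Ke_n=E[\mathcal N_n\Psi(W)]$ belong to $\mathcal H$. The last two bounds say that, on $\mathcal H$,
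$$\limsup\|\mathcal K\|_{HS}^2\le I,\qquad\|\mathcal K\|_{op}\to0,\qquad\|f_0\|_{\mathcal H}\to0 .\tag{5.11}$$

We now use the affine case of Ramer's (1974) formula; see also Bogachev (1998), Section 6.4. It states the following. If $\mathcal K$ is Hilbert–Schmidt on $\mathcal H$, $\mathrm{Id}-a\mathcal K$ is invertible on $\mathcal H$, and $f_0\in\mathcal H$, then $\mathrm{Id}-a\Psi$ maps the measure with $Q_0$-density
$$|{\det}_2(\mathrm{Id}-a\mathcal K)|\exp\Big(a\Lambda-\frac{a^2}2\|\Psi(W)\|_{\mathcal H}^2\Big)$$
to $Q_0$. Here
$$\Lambda=\sum_{i,j}\langle\mathcal Ke_j,e_i\rangle_{\mathcal H}(\mathcal N_i\mathcal N_j-1_{\{i=j\}})+\sum_i\langle f_0,e_i\rangle_{\mathcal H}\,\mathcal N_i .$$

In our case the compact operator $\mathcal K$ has no nonzero eigenvalue. Therefore $\mathrm{Id}-a\mathcal K$ is invertible on $\mathcal H$, the determinant equals one, and $\operatorname{tr}\mathcal K^2=0$ by Lidskii's theorem (Simon (2005)). Since $\mathrm{Id}-a\Psi$ is a bijection of the path space,
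$$\log\frac{dQ_a}{dQ_0}=a\Lambda-\frac{a^2}2\|\Psi(W)\|_{\mathcal H}^2 .$$

*Step 3: local asymptotic normality.* Take a subsequence along which the lower limit in the theorem is attained and $\|\mathcal K\|_{HS}^2\to I'\in[0,I]$.

The quadratic part of $\Lambda$ has the law of $\sum_n\nu_n(\mathcal N_n^2-1)$, where the $\nu_n$ are the eigenvalues of $(\mathcal K+\mathcal K^*)/2$. We have
$$2\sum_n\nu_n^2=\|\mathcal K\|_{HS}^2+\operatorname{tr}\mathcal K^2\to I',\qquad\max_n|\nu_n|\to0 .$$
The linear part tends to zero by (5.11). Hence $\Lambda$ converges in law to $\mathcal N(0,I')$. Also,
$$\operatorname{Var}\|\mathcal KW\|_{\mathcal H}^2\le2\|\mathcal K\|_{op}^2\|\mathcal K\|_{HS}^2\to0,$$
so $\|\Psi(W)\|_{\mathcal H}^2\to I'$ in probability. The family $(Q_a)$ is thus locally asymptotically normal with information $I'\le I$.

The Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) now gives, for all estimators $\tilde a$,
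$$\sup_{A\subset\mathbb R\ \mathrm{finite}}\ \liminf\ \max_{a\in A}E_{Q_a}w\big((\tilde a-a)/\kappa\big)\ \ge\ Ew\big(\mathcal N/(\kappa\sqrt I)\big).$$
If $I'=0$, the laws $Q_a$ merge in total variation and the left side equals $\sup w$, so the inequality still holds.

Apply it to $\tilde a=-\kappa\delta^{-1}(\tilde\tau-\tau)1_{\{\tilde S\le t_\lambda\}}$. This statistic depends only on the path on $[0,t_\lambda]$, so it has the same law under $Q_a$ and under $P_{\theta_a}$. The theorem follows from (5.8), (5.9), the uniform continuity of $w$, and the identity $1/(\kappa^2I)=\mathcal V_\gamma(\theta_0)$. $\square$

**Proof of Theorem 4.3:** Part (a) follows from (5.1) and (5.7), since now $b^\beta\ge\lambda^{-1/2}$.

For part (b), put $\Delta=\lambda^{-\gamma}$, $\tau=\tau(\theta_0)$ and
$$\theta_1(t)=\theta_0(t)+c_1\Delta^\beta\,h(2-4|t-\tau|/\Delta).$$
Then $\|\theta_1-\theta_0\|_{C^\beta}\le Cc_1$ and $\|\theta_1'-\theta_0'\|_\infty\to0$. For a small fixed $c_1>0$ and large $\lambda$, we therefore have $\theta_1\in\mathcal U_\eta$ and
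$$\tau-\tau(\theta_1)\sim c_1\Delta^\beta/\theta_0'(\tau).$$
The two laws of $X$ coincide on $[0,\tau-\Delta/2]$, and under both of them $\tilde S\le\tau-\Delta/2$ with probability tending to one. Hence the two laws of $\tilde\tau$ merge in total variation. For $c=c_1/(3\theta_0'(\tau))$, the events $\{|\tilde\tau-\tau(\theta_i)|<c\Delta^\beta\}$, $i=0,1$, are disjoint. This proves (b). $\square$

## 6. Nonlinear Equations with Small Noise

The same forecast applies when the linear equation is only an approximation near an equilibrium. Consider
$$dX_t=\lambda\big[\theta(t)X_t+f(t,X_t)\big]dt+\epsilon\,dW_t^{H,K},\qquad X_0=0,\tag{6.1}$$
up to a possible explosion time. The unknown function $f$ is subject to the following condition.

$(A_3)$ The function $f$ is continuously differentiable. For $|x|\le1$, it satisfies $|f|+|\partial_tf|\le Lx^2$ and $|\partial_xf|\le L|x|$.

This includes the transcritical and pitchfork normal forms. It does not include a fold, where the equilibrium disappears and the multiplier vanishes like a square root.

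Assume that $\epsilon\le\lambda^{-3}$, and let $X^0$ be the solution for $f=0$. On $[0,\tau]$ we have $\Phi\le1$ and, by (3.2), $|X^0|\le2\epsilon\|W\|_\infty$. Also,
$$X_t-X_t^0=\lambda\int_0^t\Phi(t,y)f(y,X_y)\,dy .$$
With probability tending to one, $8\lambda LT\epsilon\|W\|_\infty<1$ and $4\epsilon\|W\|_\infty<1$. On this event, a continuity argument gives $|X|\le4\epsilon\|W\|_\infty$ on $[0,\tau]$. Hence $\sup_{[0,\tau]}|X-X^0|=O_P(\lambda\epsilon^2)$. This is negligible compared with the threshold in (4.1), so (5.1) remains valid.

Choose $\alpha'\in(\max(s,0),\alpha)$. By (6.1) and (P1), the $\alpha'$-Hölder seminorm of $X$ on $[0,\tau]$ is $O_P(\lambda\epsilon)$. By $(A_3)$, the function $\zeta_1(t)=\lambda f(t,X_t)/\epsilon_*$ therefore has $\alpha'$-Hölder norm $O_P(\lambda^2\epsilon)$ on $[0,\tau]$. It vanishes at $t=0$.

Extend $\zeta_1$ by zero to the left of 0, and let it go linearly to zero on $[\tau,\tau+1]$. Since $\alpha'>s$, we get $\|\zeta_1\|_s=O_P(\lambda^{-1})$. For $\varphi$ supported in $[0,\tau]$,
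$$\varphi X/\epsilon_*=\varphi X^0/\epsilon_*+A_\varphi\zeta_1 .$$
Redefine $\zeta_1$ as zero unless the event above holds and $\|\zeta_1\|_s\le\lambda^{-1/2}$. Then, with probability tending to one, the representation (3.11) holds for all the weights with $z+|D|^s\zeta_1$ in place of $z$. The moment bound in (3.11) is unchanged.

Step 3 of the proof of Lemma 3.3 uses nothing else about $z$. Consequently (5.4) and (5.6) hold outside a single event of vanishing probability, and (5.7) follows as before. We have proved the following result.

**Theorem 6.1:** *Let $X$ solve (6.1) with $\epsilon\le\lambda^{-3}$, and suppose that $(A_1)$ and $(A_3)$ hold. Then Theorems 4.1 and 4.3(a) hold for the same forecast $(S,\hat\tau)$, uniformly in $\theta\in\Theta_\beta(L)$ and in $f$. Since $f=0$ is allowed, the lower bounds in Theorems 4.2 and 4.3(b) hold when the supremum is also taken over $f$.*
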